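\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sgn}{sgn}

\title{Co-Evolution with Constant-Size Populations Approximately Solves
Every Zero-Sum Bilinear Game on Bitstrings in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Competitive co-evolutionary algorithms are intended for games that are
too large to enumerate and can only be accessed through payoff queries.
Their tendency to cycle has made general guarantees hard to obtain. Even
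for bilinear payoffs, runtime analysis has concentrated on a benchmark
that depends only on the number of 1-bits in each strategy.

This paper treats all zero-sum bilinear games on bitstrings of length
$n$, with payoffs scaled to $[-1,1]$. We analyse an algorithm in which
every individual performs randomised local search against a random, and
occasionally empty, sample of the opposing population. With population
size $O(\eps^{-3})$, independent of $n$, the two populations form a mixed
$\eps$-equilibrium after $O(n\eps^{-6}\log(1/\eps))$ payoff evaluations in
expectation. The expected duality gap stays below $\eps$ indefinitely.
If individuals are always evaluated against the whole opposing
population, time linear in $n$ still suffices, with population size
$e^{O(1/\eps)}$. No black-box algorithm has a better dependence on $n$.
The proofs combine drift analysis with Grothendieck's inequality.
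\end{abstract}

\section{Introduction}

In adversarial optimisation, a solution $x\in\X$ must perform well against
an opponent who chooses $y\in\Y$, and the payoff $g(x,y)$ is often
available only as a black box. Competitive co-evolutionary algorithms
(CoEAs) keep one population for each player, the predators and the prey,
and let each adapt to the other. Since the fitness of an individual changes
with its opponents, the populations may cycle, or lose good solutions
that they have already found. A basic question for the theory is whether
there are broad classes of games on which a simple CoEA always overcomes
these problems.

Lehre \cite{lehre} began the runtime analysis of population-based
competitive CoEAs with the function
\begin{equation}\label{eq:benchmark}
 \textsc{Bilinear}(x,y)=|y|_1(|x|_1-\beta n)-\alpha n|x|_1,
\end{equation}
where $|z|_1$ counts the 1-bits of $z$. His algorithm PDCoEA approximates
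the optimum within $O(\lambda^3n)$ interactions with constant probability,
for population size $\lambda=\Omega(\log n)$. The analysis places the
optimum near a corner of the search space, so that the populations do
not have to go around it. General $\alpha$ and $\beta$, and broader
problem classes, were left open.

Hevia Fajardo, Lehre and Lin \cite{rlspd} showed that a CoEA with one
individual per player finds the exact optimum of \textsc{Bilinear}
instances in expected time $O(n^{1.5})$, but then forgets it. Mechanisms
that preserve a diversity of rankings also give polynomial time on this
function \cite{rankdiv}. Other work treats the \textsc{Diagonal} game
\cite{diagonal}, impartial combinatorial games \cite{impartial}, and the
retention of strict equilibria \cite{retention}. The interaction matrix of
\eqref{eq:benchmark} has rank one. A general bilinear game has $n^2$
interaction coefficients, can cycle in many directions at once, and need
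not have a pure equilibrium. We prove that a simple CoEA approximates a
mixed equilibrium of every such game, to any fixed accuracy, in time
$O(n)$ and with populations of constant size.

The closest mathematical results come from learning in games. In the limit
of infinite populations, our algorithm with full evaluation follows the
best-response dynamics, along which the duality gap decays exponentially
\cite{harris,hs}. We use the same Lyapunov function. Stochastic
approximation \cite{bhs} transfers such convergence to large populations
for each \emph{fixed} game, but gives no population size that works for
all games. This is a real difficulty: discrete fictitious play has the same
continuous limit, yet can converge at arbitrarily slow polynomial rates
\cite{dp,alw}. The idea of evaluating against a random half of the
opponents, and analysing this by anti-concentration, is taken from Li and
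Tewari \cite{litewari}. They use exact best responses and an unbounded
history, and their regret bound is quadratic in the number of strategies,
which here is $2^n$. Bilinear games can also be solved in polynomial time
by linear programming or online gradient methods \cite{zinkevich}. We
do not claim that our dependence on $\eps$ competes with those methods.

The contributions are organised as follows.
Section~\ref{sec:process} defines the runtime with respect to mixed
equilibria. Section~\ref{sec:generic} proves a convergence theorem for
processes that drift towards approximate best responses. Its bound depends
on the game only through a factorisation constant.
Section~\ref{sec:games} recalls that this constant is less than $2$ for
all bilinear games on bitstrings. Section~\ref{sec:algorithm} presents the
algorithm and proves the two linear runtime bounds, first for full
evaluation (Theorem~\ref{thm:full}) and then for sampled evaluation
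(Theorem~\ref{thm:main}). As special cases, the algorithm approximates the
optimum of \textsc{Bilinear} for all $\alpha,\beta\in(0,1)$, and finds
strict equilibria with inverse polynomial margin in polynomial time.
Section~\ref{sec:limits} shows that linear time is optimal, and that PDCoEA
cannot have a guarantee of this kind. The appendix states the three
classical inequalities that we use.

\subsection{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $[0..n]=\{0\}\cup[n]$, and set
$\sgn 0=0$. Expectation conditional on the history up to time $t$ is denoted
$\E_t$. For a quantity $F_t$ we write $\Delta F_t=F_{t+1}-F_t$, and omit
$t$ when it is clear. The Euclidean norm is $\|\cdot\|$. For a probability
vector $\mu$ we put $\|u\|_\mu=(\sum_i\mu_iu_i^2)^{1/2}$. Constants
hidden in $O(\cdot)$ in Sections~\ref{sec:process}--\ref{sec:algorithm}
are absolute.

\section{Co-Evolution and Mixed Equilibria}\label{sec:process}

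Let $\X$ and $\Y$ be finite, and let $g:\X\times\Y\to[-1,1]$. The predators
maximise $g$ and the prey minimise it. A \emph{co-evolutionary process} is
a random sequence of populations $P_t\in\X^\lambda$ and
$Q_t\in\Y^\lambda$. We read a population as the mixed strategy that plays
a uniformly random member. The \emph{duality gap} is
\[
 \gap(P,Q):=\max_{x\in\X}\frac1\lambda\sum_{l=1}^\lambda g(x,Q(l))
 -\min_{y\in\Y}\frac1\lambda\sum_{k=1}^\lambda g(P(k),y)\ \ge 0 .
\]
We call $(P,Q)$ an \emph{$\eps$-equilibrium} if its gap is at most $\eps$.
A random predator then obtains, in expectation and against every prey in
$\Y$, at least the value of the game minus $\eps$. In particular, it obtains
at least $\max_x\min_y g(x,y)-\eps$.

\begin{definition}[Runtime]
The runtime $T_\eps$ is the number of evaluations of $g$ made before the
first time $t$ with $\gap(P_t,Q_t)\le\eps$.
\end{definition}

Suppose that the process is a time-homogeneous Markov chain making at most
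$c$ evaluations per iteration, and that
$\E[\gap(P_{t_0},Q_{t_0})]\le\eps/2$ for all initial populations. By
Markov's inequality, each block of $t_0$ iterations ends in an
$\eps$-equilibrium with conditional probability at least $1/2$. Hence
\begin{equation}\label{eq:restart}
 \E[T_\eps]\le 2ct_0 .
\end{equation}

\subsection{Tracking the population means}

\begin{definition}
A \emph{factorisation} of $g$ with constant $K\ge1$ consists of maps
$\varphi$ and $\psi$ from $\X$ and $\Y$ into the unit ball of a Euclidean
space, such that $g(x,y)=K\langle\varphi(x),\psi(y)\rangle$.
\end{definition}

The factorisation is used only in the analysis, and its dimension will not
matter. Let $\mathcal A$ and $\mathcal B$ be the convex hulls of
$\varphi(\X)$ and $\psi(\Y)$. Define
\[
 [u,v]:=K\langle u,v\rangle,\qquad U(v):=\max_{a\in\mathcal A}[a,v],
 \qquad V(u):=\max_{b\in\mathcal B}\,(-[u,b]).
\]
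Then $|[a,b]|\le1$ on $\mathcal A\times\mathcal B$, and $U$ and $V$ are
positively homogeneous, subadditive and $K$-Lipschitz. Let $p_t$ be the mean
of $\varphi$ over $P_t$, and let $q_t$ be the mean of $\psi$ over $Q_t$. Then
\[
 \gap(P_t,Q_t)=U(q_t)+V(p_t).
\]
The next lemma separates the drift of a mean from its fluctuations. It
applies equally to $q_t$.

\begin{lemma}\label{lem:noise}
Let $h\in(0,1)$ and $\sigma>0$. Assume that for all $t$, and for points
$a_t\in\mathcal A$ determined by the history up to time $t$,
\[
 \E_t[\Delta p_t]=h(a_t-p_t),\qquad \|\Delta p_t\|\le\sigma^2,\qquad
 \E_t\|\Delta p_t\|^2\le\sigma^2h .
\]
Define $\tilde p_0:=p_0$ and $\tilde p_{t+1}:=(1-h)\tilde p_t+ha_t$. Then
for all $t$ and all $\delta\in(0,1]$,
\[
 \E\|p_t-\tilde p_t\|\le\sigma,\qquad
 \Pr(\|p_t-\tilde p_t\|>\delta)\le2e^{-\delta^2/(4\sigma^2)} .
\]
\end{lemma}
\begin{proof}
With $\xi_s:=\Delta p_s-\E_s[\Delta p_s]$ we have
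$p_t-\tilde p_t=\sum_{s<t}(1-h)^{t-1-s}\xi_s$. The summands are martingale
differences of norm at most $2\sigma^2$. Their conditional second moments
add up to at most $\sigma^2h/(2h-h^2)\le\sigma^2$. The first bound follows
from orthogonality, and the second from Theorem~\ref{thm:pinelis}.
\end{proof}

\section{A Convergence Theorem for Co-Evolutionary Processes}
\label{sec:generic}

The level-based theorem of \cite{lehre} requires a sequence of regions
through which the populations pass. For an arbitrary game we have no
such description of the trajectory. The following theorem only asks for
information about a single step. Condition (G1) says that each population
drifts towards a target, (G2) that the target is nearly a best response,
and (G3) that the steps are small.

\begin{theorem}\label{thm:generic}
Let $g:\X\times\Y\to[-1,1]$ have a factorisation with constant $K$. Let
$\delta\in(0,1)$ and $h,\sigma\in(0,\delta]$. Assume that for every $t$
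there are $a_t\in\mathcal A$ and $b_t\in\mathcal B$, determined by the
history up to time $t$, such that
\begin{description}
\item[(G1)] $\E_t[\Delta p_t]=h(a_t-p_t)$ and $\E_t[\Delta q_t]=h(b_t-q_t)$,
\item[(G2)] $[a_t,q_t]\ge U(q_t)-\delta$ and $-[p_t,b_t]\ge V(p_t)-\delta$,
\item[(G3)] $\|\Delta p_t\|,\|\Delta q_t\|\le\sigma^2$ and
 $\E_t\|\Delta p_t\|^2,\ \E_t\|\Delta q_t\|^2\le\sigma^2h$.
\end{description}
Put $\eps:=18K/\ln(1/\delta)$. Then for every $t\ge h^{-1}\ln(1/\delta)$,
\[
 \E[\gap(P_t,Q_t)]\le\eps,\qquad
 \Pr(\gap(P_t,Q_t)>\eps)\le\frac{24}{\delta}\,e^{-\delta^2/(4\sigma^2)} .
\]
\end{theorem}

The proof rests on a deterministic lemma. A large gap forces an
antisymmetric correlation between the two players' moves at every time scale
between $\delta$ and $1$. The total of these correlations over all scales
is bounded, by the classical $L^2$ estimate for the truncated Hilbert
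transform. A related estimate underlies the logarithmic growth of triangular
truncation of matrices \cite{kp}.

\begin{lemma}\label{lem:scales}
Let $a:[0,1]\to\mathcal A$ and $b:[0,1]\to\mathcal B$ be piecewise
constant. Put $p(\tau):=\int_0^\tau a$ and $q(\tau):=\int_0^\tau b$, and let
\[
 \Gamma:=\int_0^1\Big(U(q(\tau))-[a(\tau),q(\tau)]\Big)
 +\Big(V(p(\tau))+[p(\tau),b(\tau)]\Big)\,d\tau .
\]
Then for every $\delta\in(0,1)$,
\[
 U(q(1))+V(p(1))\le\frac{1+\pi K+\Gamma/\delta}{\ln(1/\delta)} .
\]
\end{lemma}
\begin{proof}
Both brackets in $\Gamma$ are non-negative. Extend $a$ and $b$ by zero
outside $[0,1]$, so that $p$ and $q$ vanish at negative times. Fix
$\theta\in(0,1]$. For $\tau\in[0,1]$ we have
$U(q(\tau-\theta))\ge[a(\tau),q(\tau-\theta)]$, and therefore
\[
 U(q(\tau))-U(q(\tau-\theta))\le\Big(U(q(\tau))-[a(\tau),q(\tau)]\Big)
 +\int_{\tau-\theta}^{\tau}[a(\tau),b(s)]\,ds .
\]
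In the same way,
\[
 V(p(\tau))-V(p(\tau-\theta))\le\Big(V(p(\tau))+[p(\tau),b(\tau)]\Big)
 -\int_{\tau-\theta}^{\tau}[a(r),b(\tau)]\,dr .
\]
Add these inequalities and integrate over $\tau\in[0,1]$. With
$F(\tau):=U(q(\tau))+V(p(\tau))$, the left side telescopes to
$\int_{1-\theta}^1F$. Subadditivity gives $F(\tau)\ge F(1)-2(1-\tau)$, so
this integral is at least $\theta F(1)-\theta^2$. Hence
\[
 \theta F(1)\le\theta^2+\Gamma+\iint k_\theta(r-s)\,[a(r),b(s)]\,dr\,ds,
 \qquad k_\theta(z):=\sgn(z)\mathbf 1_{\{|z|<\theta\}} .
\]
Divide by $\theta^2$ and integrate over $\theta\in[\delta,1]$. With
$k:=\int_\delta^1\theta^{-2}k_\theta\,d\theta$, this gives
\begin{equation}\label{eq:scales}
 F(1)\ln(1/\delta)\le1+\Gamma/\delta+K\int\langle a(r),(k*b)(r)\rangle\,dr .
\end{equation}
The Fourier transform of $k_\theta$ at $\omega\ne0$ is
$-2i(1-\cos\omega\theta)/\omega$. Thus
\[
 |\hat k(\omega)|\le2\int_0^\infty\frac{1-\cos\omega\theta}{|\omega|\theta^2}
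 \,d\theta=\pi .
\]
Plancherel's theorem, applied to each coordinate of $b$, gives
$\|k*b\|_{L^2}\le\pi\|b\|_{L^2}\le\pi$. Since $\|a\|_{L^2}\le1$, the last
term of \eqref{eq:scales} is at most $\pi K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Define $\tilde p_s$ and $\tilde q_s$ as in Lemma~\ref{lem:noise}, and let
$e_s:=\|p_s-\tilde p_s\|+\|q_s-\tilde q_s\|$. We change the time scale so
that Lemma~\ref{lem:scales} applies. Put $w_s:=(1-h)^{t-s}$ for
$s\in[0..t]$. Then $w_0\le\delta$, $w_t=1$ and $w_{s+1}-w_s=hw_{s+1}$.
Let $(a,b)$ equal $(p_0,q_0)$ on $[0,w_0]$ and $(a_s,b_s)$ on
$(w_s,w_{s+1}]$. By induction,
$p(w_s)=w_s\tilde p_s$ and $q(w_s)=w_s\tilde q_s$.

We next bound $\Gamma$. On $[0,w_0]$ its integrand is at most
$4w_0\le4\delta$. For $\tau\in(w_s,w_{s+1}]$,
\[
 q(\tau)=w_sq_s+w_s(\tilde q_s-q_s)+(\tau-w_s)b_s .
\]
The function $L(v):=U(v)-[a_s,v]$ is positively homogeneous and
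subadditive. It satisfies $L(q_s)\le\delta$ by (G2), as well as
$L(v)\le2K\|v\|$ and $L(b_s)\le2$. As $\tau-w_s\le h\le\delta$, we get
$L(q(\tau))\le3\delta+2K\|q_s-\tilde q_s\|$. The other bracket is
symmetric. Hence
\[
 \Gamma\le6\delta+2K\sum_{s<t}(w_{s+1}-w_s)e_s .
\]
We also have $\gap(P_t,Q_t)\le U(\tilde q_t)+V(\tilde p_t)+Ke_t$.
Lemma~\ref{lem:scales} and $\delta\ln(1/\delta)\le1$ now give
\[
 \gap(P_t,Q_t)\le\frac{7+\pi K+KN/\delta}{\ln(1/\delta)},\qquad
 N:=e_t+2\sum_{s<t}(w_{s+1}-w_s)e_s .
\]
The variable $N$ is a weighted sum of the norms bounded in
Lemma~\ref{lem:noise}, with total weight at most $6$. So
$\E[N]\le6\sigma\le6\delta$, which proves the first claim.

Each of these norms is at most $2$. Let $N'$ be the total weight of those
that exceed $\delta$. Then $N\le6\delta+2N'$ and
$\E[N']\le12e^{-\delta^2/(4\sigma^2)}$. The gap is at most $\eps$ whenever
$N'\le\delta/2$, so Markov's inequality proves the second claim.
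\end{proof}

\section{Bilinear Games on Bitstrings}\label{sec:games}

From now on $\X=\Y=\{0,1\}^n$. It is convenient to write the bits as $\pm1$,
and to give each string an extra coordinate $x_0=y_0=1$ that is never
mutated.

\begin{definition}
A \emph{bilinear game} is a function $g:\X\times\Y\to[-1,1]$ of the form
\[
 g(x,y)=x^{\top}Gy=\sum_{i=0}^n\sum_{j=0}^nG_{ij}x_iy_j,
\]
where $G$ is a real matrix.
\end{definition}

Row and column $0$ contain the constant and linear terms. Our algorithm is
invariant under positive affine transformations of $g$, so the range
$[-1,1]$ only fixes the unit in which $\eps$ is measured.

The class contains \eqref{eq:benchmark}, after scaling. It also contains
every zero-sum game in which each player privately observes one of $n$
signals, with an arbitrary joint distribution, and makes one binary decision.
Simple forms of poker are examples. Maximising $\min_yg(x,y)$ exactly over
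pure strategies is NP-hard, because $g(x,y)=y_1\sum_iw_ix_i$ encodes
\textsc{Partition}. This is one reason for using mixed strategies.

Changing the sign of $u$ or of $v$ does not change $|u^\top Gv|$. By
convexity it follows that
\begin{equation}\label{eq:cube}
 |u^\top Gv|\le1\qquad\text{for all }u,v\in[-1,1]^{n+1}.
\end{equation}
Grothendieck's inequality turns this bound into a Euclidean one, with no
loss in $n$. (See \cite{alonnaor} for an earlier algorithmic use.) We fix
$K:=1.783$ and define the row norms
$r_i:=(\sum_{j=1}^nG_{ij}^2)^{1/2}$ for $i\in[n]$.

\begin{lemma}\label{lem:factor}
For every bilinear game there are probability vectors $\mu,\nu$ on $[0..n]$
such that
\begin{description}
\item[1)] $|u^\top Gv|\le K\|u\|_\mu\|v\|_\nu$ for all $u,v\in\R^{n+1}$,
\item[2)] $g$ has a factorisation with constant $K$, given by linear maps
 with $\|\varphi(u)\|\le\|u\|_\mu$ and $\|\psi(v)\|\le\|v\|_\nu$,
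\item[3)] $\sum_{i=1}^nr_i\le K$.
\end{description}
\end{lemma}
\begin{proof}
Statement 1 is Theorem~\ref{thm:groth} applied to \eqref{eq:cube}. It shows
that row $i$ of $G$ vanishes if $\mu_i=0$, and we ignore such rows. Put
$\varphi(u)_i:=\sqrt{\mu_i}\,u_i$ and $\psi(v)_i:=(Gv)_i/(K\sqrt{\mu_i})$.
Then $\|\psi(v)\|=\sup\{u^\top Gv/K:\|u\|_\mu\le1\}\le\|v\|_\nu$, which gives
statement 2.

For $j\in[n]$ let $u^{(j)}_i:=G_{ij}/r_i$ if $i\ge1$ and $r_i>0$, and
$u^{(j)}_i:=0$ otherwise. Apply statement 1 to $u^{(j)}$ and the $j$-th unit
vector, and sum over $j$. By the Cauchy--Schwarz inequality,
\[
 \sum_ir_i\le K\sum_j\|u^{(j)}\|_\mu\sqrt{\nu_j}
 \le K\Big(\sum_j\|u^{(j)}\|_\mu^2\Big)^{1/2}\le K.\qedhere
\]
\end{proof}

Exchanging the players replaces $G$ by $-G^\top$, which is again a bilinear
game. Every statement below about one population therefore has a
counterpart for the other.

\section{A Co-Evolutionary Algorithm for Bilinear Games}
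\label{sec:algorithm}

In each iteration, Algorithm~\ref{alg} mutates one predator and one prey.
An offspring competes only with its own parent, as in deterministic
crowding \cite{mahfoud}. The winner is decided by the total payoff against a
set of current opponents. The algorithm has no archive and no inner
optimisation loop, and both populations evolve at the same speed.

\begin{algorithm}
\caption{Co-evolutionary Local Search}\label{alg}
\begin{algorithmic}[1]
\Require Population size $\lambda\ge2$ and a distribution $\mathcal S$ on
 subsets of $[\lambda]$.
\Require Arbitrary initial populations $P_0$ and $Q_0$.
\For{$t=0,1,2,\dots$}
\State Set $P_{t+1}:=P_t$ and $Q_{t+1}:=Q_t$.
\State Sample $k\in[\lambda]$ uniformly, and $S\sim\mathcal S$.
\State Obtain $x'$ by flipping one uniformly random bit of $P_t(k)$.
\State Let $P_{t+1}(k)$ be the $x\in\{P_t(k),x'\}$ that maximises
 $\sum_{s\in S}g(x,Q_t(s))$.
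\State Sample $l\in[\lambda]$ uniformly, and $S'\sim\mathcal S$.
\State Obtain $y'$ by flipping one uniformly random bit of $Q_t(l)$.
\State Let $Q_{t+1}(l)$ be the $y\in\{Q_t(l),y'\}$ that minimises
 $\sum_{s\in S'}g(P_t(s),y)$.
\EndFor
\end{algorithmic}
\end{algorithm}

All random choices are independent, and ties are broken by a fair coin. An
iteration makes at most $4\lambda$ evaluations. We consider two choices of
$\mathcal S$.
\begin{itemize}
\item \emph{Full evaluation:} $S=[\lambda]$.
\item \emph{Sampled evaluation} with parameter $\eta\in(0,1]$: with
 probability $\eta$ the set $S$ is empty, so that the coin decides.
 Otherwise $S$ is a uniformly random subset of $[\lambda]$.
\end{itemize}

Let $h:=1/(n\lambda)$. Write $x^k=P_t(k)$ and $y^l=Q_t(l)$, and let $\bar x$
and $\bar y$ be the population means of these vectors. Define
\[
 Z_i(S):=\sum_{l\in S}(Gy^l)_i\quad(i\in[0..n]),\qquad
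 \hat x_i:=\E_{S\sim\mathcal S}[\sgn Z_i(S)]\quad(i\in[n]),
\]
and $\hat x_0:=1$. Define $\hat y$ in the same way with the players
exchanged.

\begin{lemma}\label{lem:step}
For all $k,l\in[\lambda]$,
\[
 \E_t[\Delta x^k]=h(\hat x-x^k),\qquad \E_t[\Delta y^l]=h(\hat y-y^l).
\]
Given the history, each bit of each individual changes with probability at
most $h$. Under sampled evaluation this probability is at least $\eta h/2$.
\end{lemma}
\begin{proof}
Bit $i$ of predator $k$ is chosen with probability $h$. The fitness of a
string $x$ is $\sum_ix_iZ_i(S)$. So the chosen bit becomes $\sgn Z_i(S)$ if
$Z_i(S)\ne0$, and becomes uniformly random otherwise, whatever its old value.
The second case includes $S=\emptyset$.
\end{proof}

\subsection{Runtime under Full Evaluation}

\begin{theorem}\label{thm:full}
Run Algorithm~\ref{alg} with full evaluation and $\lambda\ge16$ on any
bilinear game. For every $t\ge n\lambda\ln\lambda$,
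\[
 \E[\gap(P_t,Q_t)]\le\frac{130}{\ln\lambda},\qquad
 \Pr\Big(\gap(P_t,Q_t)>\frac{130}{\ln\lambda}\Big)
 \le24\lambda^{1/4}e^{-\sqrt\lambda/16}.
\]
In particular, for $\eps\in(0,1]$ the population size
$\lambda=\lceil e^{260/\eps}\rceil$ gives $\E[T_\eps]\le e^{O(1/\eps)}n$.
\end{theorem}
\begin{proof}
We apply Theorem~\ref{thm:generic} to the factorisation of
Lemma~\ref{lem:factor}, with $\sigma^2:=4/\lambda$ and
$\delta:=\lambda^{-1/4}$. Since $\lambda\ge16$, we have $h,\sigma\le\delta$.
By linearity, $p_t=\varphi(\bar x)$ and $q_t=\psi(\bar y)$.

Lemma~\ref{lem:step} gives (G1) with $a_t=\varphi(\hat x)$ and
$b_t=\psi(\hat y)$. Condition (G2) holds because
$\hat x_i=\sgn(G\bar y)_i$ for $i\in[n]$, so that $\hat x$ is a best response
to $\bar y$. Each coordinate of $\bar x$ changes by at most $2/\lambda$, and
does so with probability at most $1/n$. Hence
$\|\Delta\bar x\|_\mu\le2/\lambda$ and
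$\E_t\|\Delta\bar x\|_\mu^2\le4/(n\lambda^2)=\sigma^2h$, which gives (G3).

Finally, $18K/\ln(1/\delta)=72K/\ln\lambda<130/\ln\lambda$. The runtime bound
follows from \eqref{eq:restart}.
\end{proof}

\subsection{Ensuring Diversity under Sampled Evaluation}

We now reduce the population size from exponential to polynomial in
$1/\eps$. The obstacle to a direct drift argument is that selection on bit
$i$ reverses abruptly when $Z_i(S)$ passes through zero. We show that the
prey remain diverse enough that few samples $S$ have $Z_i(S)$ close to zero.

In the rest of this section, $\E_S$ and $\Pr_S$ refer to a uniformly random
subset $S$ of $[\lambda]$, with the populations held fixed. Let
\[
 \rho_i:=\Pr\nolimits_S(|Z_i(S)|\le3r_i)\quad\text{if }r_i>0,\qquad
 \rho_i:=0\quad\text{if }r_i=0\text{ or }i=0 .
\]

\begin{lemma}\label{lem:diversity}
Under sampled evaluation, $\E[\rho_i^2]=O(1/(\eta\lambda))$ for all
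$i\in[n]$ and all times $t\ge n\lambda$.
\end{lemma}
\begin{proof}
Let $m:=\lfloor\lambda/2\rfloor$ and $M:=\eta m/18\ge\eta\lambda/54$. We may
assume that $r_i>0$ and $M\ge1$, since otherwise the claim is trivial. Put
\[
 u_l:=(Gy^l)_i/r_i,\qquad D_k:=u_{2k-1}-u_{2k}\quad(k\in[m]).
\]
All prey drift towards the same target, and this target cancels in $D_k$.
Only one prey changes per iteration, so Lemma~\ref{lem:step} gives
\[
 \E_t[\Delta D_k]=-hD_k,\qquad
 4\eta h\le\E_t[(\Delta D_k)^2]\le8h,\qquad|\Delta D_k|\le2 .
\]

Let $f$ be the even function with $f(0)=0$ whose derivative is $2z$ on
$[0,3]$, is $12-2z$ on $[3,6]$, and is $0$ on $[6,\infty)$. Then
$0\le f(z)\le\min\{z^2,18\}$ and $zf'(z)\le2f(z)$, and $f'$ is
$2$-Lipschitz. Write $f_k:=f(D_k)$. If $|D_k|\le1$, then $D_k$ stays in
$[-3,3]$, where $f(z)=z^2$. So $\E_t[\Delta f_k]\ge h(4\eta-2f_k)$. If
$|D_k|>1$, then $f_k\ge1$, and Taylor's theorem gives
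$\E_t[\Delta f_k]\ge-h(2f_k+8)$. In both cases
\begin{equation}\label{eq:pair}
 \E_t[\Delta f_k]\ge h(4\eta-14f_k).
\end{equation}

To obtain a tail bound for $\Psi:=\sum_kf_k$, we use the potential
$W:=\prod_k(1-f_k/36)$. Its factors lie in $[1/2,1]$, so
$e^{-\Psi/18}\le W\le e^{-\Psi/36}$. At most one factor changes per
iteration. By \eqref{eq:pair},
\[
 \E_t[\Delta W]=-W\sum_{k=1}^m\frac{\E_t[\Delta f_k]}{36-f_k}
 \le hW(\Psi-2M)\le-hMW+14he^{-M/36},
\]
where the last step uses $ze^{-z/36}\le14$ with $z=\Psi-M$. Since
$hM\le1$ and $ht\ge1$, iterating gives
\[
 \E[W_t]\le e^{-M}+14e^{-M/36}/M\le15e^{-M/36}.
\]
By Markov's inequality,
\[
 \Pr(\Psi\le M/4)\le\Pr(W\ge e^{-M/72})\le15e^{-M/72}=O(1/M).
\]

It remains to bound $\rho_i$ when $\Psi>M/4$. From
$f_k\le\min\{D_k^2,18\}$ we get
$f_k\le18(\min\{u_{2k-1}^2,1\}+\min\{u_{2k}^2,1\})$. Hence
$\sum_l\min\{u_l^2,1\}\ge\Psi/18$. The variable $Z_i(S)/r_i$ is a sum of
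independent terms, the $l$-th being uniform on $\{0,u_l\}$. Apply
Theorem~\ref{thm:kr} to the terms with $u_l\neq0$, taking $L=6$ and
$L_l=\min\{|u_l|,1\}/2$. This gives $\rho_i^2=O(1/\Psi)=O(1/M)$.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
There is an absolute constant $C\ge1$ such that the following holds. Run
Algorithm~\ref{alg} with sampled evaluation on any bilinear game, from any
initial populations. For every $t\ge n\lambda$,
\[
 \E[\gap(P_t,Q_t)]\le4e^{1-t/(n\lambda)}
 +C\Big(\eta+\frac1{\sqrt{\eta\lambda}}\Big).
\]
In particular, let $\eps\in(0,1/2]$, $\lambda:=\lceil(8C/\eps)^3\rceil$ and
$\eta:=\lambda^{-1/3}$. Then the expected gap is at most $\eps/2$ at every
time $t\ge t_0:=\lceil n\lambda(1+\ln(16/\eps))\rceil$, and
\[
 \E[T_\eps]=O\big(n\,\eps^{-6}\log(1/\eps)\big).
\]
\end{theorem}
\begin{proof}
We show that a smoothed version of the gap has multiplicative drift.

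\emph{The potential.} For $i\in[n]$ let
\[
 H_i(z):=\begin{cases}(z^2+r_i^2)/(2r_i)&\text{if }|z|<r_i,\\
 |z|&\text{otherwise,}\end{cases}
\]
with the convention $H_i'=\sgn$ if $r_i=0$. Then $|H_i'|\le1$ and
\begin{equation}\label{eq:huber}
 |z|\le H_i(z)\le|z|+r_i/2,\qquad zH_i'(z)\ge H_i(z)-r_i/2 .
\end{equation}
Define
\[
 \Phi:=\frac2\lambda\,\E_S\Big[Z_0(S)+\sum_{i=1}^nH_i(Z_i(S))\Big],
\]
and let $\Phi^*$ be the same quantity with the players exchanged. Since
$\E_S[Z_i(S)]=(\lambda/2)(G\bar y)_i$, Jensen's inequality gives
$\Phi\ge\max_xx^\top G\bar y$. On the other hand,
$Z_0(S)+\sum_{i\ge1}|Z_i(S)|=\max_x\sum_{l\in S}g(x,y^l)\le|S|$. Together with
\eqref{eq:huber} and Lemma~\ref{lem:factor}, this gives
$\Phi\le1+K/\lambda\le2$. Thus
\begin{equation}\label{eq:sandwich}
 \gap(P_t,Q_t)\le\Phi+\Phi^*\le4 .
\end{equation}

\emph{The drift of $\Phi$.} Fix $S$ and write $Z_i=Z_i(S)$. By
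Lemma~\ref{lem:step},
\[
 \E_t[\Delta Z_i]=h\big(|S|(G\hat y)_i-Z_i\big)\qquad(i\in[0..n]).
\]
For $i\in[n]$ we also have $|\Delta Z_i|\le2r_i$ and
$\E_t[(\Delta Z_i)^2]\le4h\lambda r_i^2$. If $r_i=0$, then $Z_i$ does not
change. If $r_i>0$, then $H_i'$ is $(1/r_i)$-Lipschitz and is constant on
each side of $[-r_i,r_i]$. Therefore
\[
 \Delta H_i(Z_i)\le H_i'(Z_i)\Delta Z_i
 +\frac{(\Delta Z_i)^2}{2r_i}\mathbf 1_{\{|Z_i|\le3r_i\}} .
\]
Let $c(S):=(1,H_1'(Z_1),\dots,H_n'(Z_n))$. Summing over $i$, averaging over
$S$, and using \eqref{eq:huber}, we obtain
\begin{equation}\label{eq:drift}
 \frac{\E_t[\Delta\Phi]}{h}\le
 \frac2\lambda\E_S\big[|S|\,c(S)^\top G\hat y\big]-\Phi
 +\frac K\lambda+4\sum_{i=1}^nr_i\rho_i .
\end{equation}

\emph{Comparison with the predators' target.} By \eqref{eq:cube} and
$\E_S\big||S|-\lambda/2\big|\le\sqrt\lambda/2$, the first term on the right of
\eqref{eq:drift} is at most $\bar c^{\top}G\hat y+\lambda^{-1/2}$, where
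$\bar c:=\E_S[c(S)]$.

Let $s_0:=1$ and $s_i:=\E_S[\sgn Z_i(S)]$ for $i\in[n]$. The functions
$H_i'$ and $\sgn$ differ by at most $1$, and only on $(-r_i,r_i)$. So
$|\bar c_i-s_i|\le\rho_i$ for all $i$. Moreover
$\hat x_i=(1-\eta)s_i$ for $i\in[n]$, so $|s_i-\hat x_i|\le\eta$. We apply
Lemma~\ref{lem:factor} to $\bar c-s$ and \eqref{eq:cube} to $s-\hat x$, and
get
\[
 \bar c^{\top}G\hat y\le\hat x^\top G\hat y+K\|\rho\|_\mu+\eta .
\]
This step is where Grothendieck's inequality is needed. The vector $\hat y$
may be correlated with $\rho$, but the weights $\mu$ are fixed in advance.
Altogether,
\begin{align*}
 \E_t[\Delta\Phi]&\le h\big(\hat x^\top G\hat y-\Phi+R\big),\\
 R&:=\eta+\lambda^{-1/2}+K/\lambda+K\|\rho\|_\mu+4\sum_ir_i\rho_i .
\end{align*}
For $t\ge n\lambda$, Lemma~\ref{lem:diversity}, Jensen's inequality and
$\sum_ir_i\le K$ give $\E[R]=O(\eta+(\eta\lambda)^{-1/2})$.

\emph{Combining the populations.} Exchanging the players gives
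\[
 \E_t[\Delta\Phi^*]\le h\big(-\hat x^\top G\hat y-\Phi^*+R^*\big),
\]
where $\E[R^*]$ satisfies the same bound as $\E[R]$. The terms
$\hat x^\top G\hat y$ cancel when the two inequalities are added. So for an
absolute constant $C\ge1$ and all $t\ge n\lambda$,
\[
 \E[\Phi_{t+1}+\Phi^*_{t+1}]\le(1-h)\,\E[\Phi_t+\Phi^*_t]
 +hC\big(\eta+(\eta\lambda)^{-1/2}\big).
\]
Iterating from time $n\lambda$ and using \eqref{eq:sandwich} proves the first
claim. With the stated parameters, each of its two terms is at most $\eps/4$
for $t\ge t_0$. Finally, \eqref{eq:restart} gives
$\E[T_\eps]\le8\lambda t_0$.
\end{proof}

The theorem also has consequences for pure strategies. The first concerns
the benchmark of \cite{lehre}, with the optimum anywhere in the interior.

\begin{corollary}
Let $\alpha,\beta\in(0,1)$ and
$\kappa:=\min\{\alpha,1-\alpha,\beta,1-\beta\}$. Run Algorithm~\ref{alg} on
\textsc{Bilinear} with the parameters of Theorem~\ref{thm:main}. For all
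$t\ge t_0$ and all $k,l\in[\lambda]$,
\[
 \E\Big[\big||P_t(k)|_1-\beta n\big|+\big||Q_t(l)|_1-\alpha n\big|\Big]
 \le\eps n/\kappa+2\sqrt n .
\]
\end{corollary}
\begin{proof}
Up to a positive affine transformation, the payoff is $\xi(x)\zeta(y)$, where
$\xi(x):=|x|_1/n-\beta$ and $\zeta(y):=|y|_1/n-\alpha$. The gap is at least
$\kappa(|\bar\xi|+|\bar\zeta|)$, where the bars denote population means.
Hence $\E[|\bar\xi|+|\bar\zeta|]\le\eps/(2\kappa)$.

For two predators let $D:=\xi(x^k)-\xi(x^{k'})$. By Lemma~\ref{lem:step},
$\E_t[\Delta D]=-hD$ and $\E_t[(\Delta D)^2]\le2h/n$. So
$\E[D_t^2]\le(1-2h)^t+1/n$. Averaging over $k'$ gives
$\E|\xi(x^k)-\bar\xi|\le\eps/16+n^{-1/2}$ for $t\ge t_0$. The same holds for
the prey, and the claim follows.
\end{proof}

The second gives an exact solution, in the hitting-time sense of
\cite{lehre}.

\begin{corollary}
Assume that a bilinear game has a pure equilibrium $(x^*,y^*)$ at which
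flipping any single bit costs its owner at least $\gamma\in(0,1]$. With the
parameters of Theorem~\ref{thm:main} for $\eps=\gamma/2$, the expected number
of evaluations until $(x^*,y^*)\in P_t\times Q_t$ is
$O(n\gamma^{-6}\log(2/\gamma))$.
\end{corollary}
\begin{proof}
Let $d$ and $d'$ be the mean Hamming distances of the predators from $x^*$
and of the prey from $y^*$. By linearity, the gap is at least
$x^{*\top}G\bar y-\bar x^\top Gy^*\ge\gamma(d+d')$. If the gap is at most
$\gamma/2$, then $d,d'<1$, so $x^*$ and $y^*$ are both present.
\end{proof}

\section{Limits of Co-Evolution on Bilinear Games}\label{sec:limits}

We first show that the dependence on $n$ cannot be improved.

\begin{theorem}
Let $n$ be sufficiently large. For every randomised algorithm that makes at
most $n/16$ payoff queries and outputs two mixed strategies, there is a
bilinear game on which the expected gap of the output exceeds $1/2$.
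\end{theorem}
\begin{proof}
Let $g(x,y)=\frac1n\sum_{i=1}^nw_ix_i$ for a standard Gaussian vector $w$,
and condition on the algorithm's own random choices. If the output for the
predator has mean $\bar x\in[-1,1]^n$, then the gap is
$(\sum_i|w_i|-\langle w,\bar x\rangle)/n$.

Orthonormalise the queried vectors in the order in which they are asked. Each
answer reveals at most one new standard Gaussian coordinate of $w$, and the
component of $w$ orthogonal to the queries remains centred. After at most
$n/16$ queries, the conditional mean of $w$ therefore has expected squared
norm at most $n/16$. Hence $\E\langle w,\bar x\rangle\le n/4$, and the expected
gap is at least $\sqrt{2/\pi}-1/4>0.54$.

The payoffs leave $[-1,1]$ only if $\sum_i|w_i|>n$, which has probability
$o(1)$. The gap has bounded second moment, so this event contributes $o(1)$
to the expectation.
\end{proof}

Algorithm~\ref{alg} differs from PDCoEA in two main respects. It adds up
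payoffs, whereas PDCoEA compares single payoffs. It also keeps each lineage
alive, whereas PDCoEA samples all parents independently. The next theorem
shows that each of these features of PDCoEA rules out a guarantee like
Theorem~\ref{thm:main}.

\begin{theorem}\leavevmode
\begin{description}
\item[1)] There are two bilinear games with the following property. For every
 process that accesses $g$ only by comparing two single payoffs, and every
 time $t$, the expected gap at time $t$ exceeds $1/7$ on one of the two games.
\item[2)] Suppose that each new population consists of $\lambda$ independent
 and identically distributed offspring. Suppose also that each offspring is
 obtained from one member of the corresponding old population by flipping
 each bit with probability $\chi/n$. If $\lambda$ and $\chi$ are constants,
 then on $g(x,y)=\frac1n\sum_{i=1}^nx_iy_i$ the expected gap is $2-o(1)$ in
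 every generation $t\ge\sqrt n$, whatever the selection rule.
\end{description}
\end{theorem}
\begin{proof}
For statement 1, let $\theta\in(0,2)$. Let $g_\theta$ equal $1$ if
$x_1=y_1=1$, equal $\theta-1$ if $x_1=y_1=-1$, and equal $-1$ otherwise. This
game is bilinear and has value $2\theta/(2+\theta)-1$. If a fraction $q$ of
the prey has $y_1=1$, then the gap is at least
$\max\{2q,\theta(1-q)\}-2\theta/(2+\theta)$. This is at least $1/3-q$ for
$\theta=1$, and at least $2q-1/5$ for $\theta=2/9$. The order of the payoffs
does not depend on $\theta$, so neither does the distribution of $q$. Since
$2(1/3-q)+(2q-1/5)=7/15$, one of the two expected gaps is at least
$7/45>1/7$.

For statement 2, all $\lambda$ offspring in a population have the same parent
with conditional probability at least $\lambda^{1-\lambda}$. With probability
$1-o(1)$, this has happened in each population during the last
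$\lfloor\sqrt n\rfloor$ generations. The expected number of bit flips in those
generations is at most $2\lambda\chi\sqrt n$. So, with probability $1-o(1)$,
the members of each population agree in all but $o(n)$ positions. The gap
equals $\frac1n\sum_{i=1}^n(|\bar x_i|+|\bar y_i|)$, which is then $2-o(1)$.
\end{proof}

\section{Conclusion}

Cycling does not prevent efficient co-evolution on zero-sum bilinear games
over bitstrings. Two populations of local searchers reach a mixed equilibrium
of any fixed accuracy in $O(n)$ evaluations, which is optimal, and their
expected gap remains small afterwards. The population size depends on the
accuracy alone. Our bound on it is polynomial in $1/\eps$ under sampled
evaluation, and exponential in $1/\eps$ under full evaluation. The constants
are large, and we have not tried to optimise them.

We do not know whether full evaluation really needs exponentially large
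populations. It is also open whether the same guarantees hold with standard
bit mutation at rate $1/n$. Since Theorem~\ref{thm:generic} is not restricted
to bitstrings, another direction is to verify its conditions for search
operators on other combinatorial strategy spaces.

\appendix
\section{Technical Results}

\begin{theorem}[Grothendieck, with Krivine's constant; see \cite{pisier}]
\label{thm:groth}
Let $G$ be a real matrix with $|u^\top Gv|\le1$ for all vectors $u,v$ with
entries in $[-1,1]$. Then there are probability vectors $\mu$ and $\nu$ such
that $|u^\top Gv|\le1.783\,\|u\|_\mu\|v\|_\nu$ for all real vectors $u,v$.
\end{theorem}

\begin{theorem}[Pinelis \cite{pinelis}]\label{thm:pinelis}
Let $d_1,\dots,d_m$ be martingale differences in a Hilbert space. Assume that
$\|d_j\|\le c$ for all $j$ and $\sum_j\E_{j-1}\|d_j\|^2\le v$, almost surely.
Then for all $r>0$,
\[
 \Pr\Big(\Big\|\sum_jd_j\Big\|\ge r\Big)
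 \le2\exp\Big(-\frac{r^2}{2v+2cr/3}\Big).
\]
\end{theorem}

\begin{theorem}[Kolmogorov--Rogozin; see \cite{esseen}]\label{thm:kr}
For a real random variable $X$, let
$\mathcal Q(X,L):=\sup_z\Pr(z\le X\le z+L)$. There is an absolute constant
$C_0$ such that for independent $X_1,\dots,X_m$ and numbers $0<L_l\le L$,
\[
 \mathcal Q\Big(\sum_lX_l,\,L\Big)
 \le C_0L\Big(\sum_lL_l^2\big(1-\mathcal Q(X_l,L_l)\big)\Big)^{-1/2}.
\]
\end{theorem}

\end{document}
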